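# A Short Proof of Local Superlinear Convergence for Schubert's Sparse Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schubert's method with unit steps is known to converge Q-superlinearly to a zero at which the Jacobian is nonsingular and satisfies a Lipschitz condition, provided the initial point and the initial sparse matrix are close enough to the zero and to its Jacobian. We prove this by one induction: a weighted sum of the squared errors in the point and in the matrix falls, at every step, by at least the square of the ratio of successive errors.

*AMS subject classifications.* Primary 65H10, 65K05.

**1. Introduction.** Let $F(x)=0$ be a system of $n$ equations in $n$ unknowns. With unit steps, Broyden's method [2] computes

$$B_kp_k=-F(x_k),\qquad x_{k+1}=x_k+p_k, \tag{1.1}$$

and then corrects the approximate Jacobian $B_k$ by means of the observed change in $F$. Schubert [14] makes the correction row by row, so that the known zeros of the Jacobian are kept. Broyden [4] proved local convergence of this variant under a Lipschitz condition, and Lam [9] proved that the local convergence is Q-superlinear. See also Marwil [12], and the general theories of Dennis and Walker [7] and Martínez [11].

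The proofs known to us make two passes through the iteration. The first bounds the accumulated deterioration of $B_k$ by a geometric series and establishes linear convergence. The second feeds this back into a sharper matrix estimate to obtain the superlinear rate. Lam relies on a theorem of Broyden, Dennis and Moré [5] for the first pass, and on the characterization of Dennis and Moré [6] for the second. The recent analysis of the dense method by Lin, Ye and Zhang [10], which gives a rate of the form $(C/k)^{k/2}$, also establishes linear convergence first.

This note needs only one pass. We exhibit a quantity $V_k\ge0$ which, once it is small, satisfies

$$V_{k+1}+\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^2\le V_k ,$$

where $x^*$ is the solution. This inequality both keeps the iteration well defined and forces the ratios to zero. Neither [5] nor [6] is used or reproved. Apart from elementary linear algebra, the only tool is the mean value theorem.

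The orthogonality of the row corrections is classical and is used in [9], and the passage from a sum of squares to a rate goes back to Broyden [3]. Functions that combine the errors in the point and in the matrix were used for randomized and greedy updates by Kovalev, Gower, Richtárik and Rogozin [8] and by Rodomanov and Nesterov [13]. There the choice of update directions makes the function contract by a fixed factor, which cannot be expected of Schubert's update. Our contribution is to compare the decrease of such a function directly with the error ratio.

**2. Main Results.** We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_F$ for the Frobenius norm, and $u_j$ for the $j$th coordinate vector. Throughout we assume:

(a) $F$ is differentiable on an open convex set $D\subset R^n$.

(b) $F(x^*)=0$ for some $x^*\in D$, and $A=F'(x^*)$ is nonsingular.

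The sparsity is described by diagonal matrices $S_1,\dots,S_n$ with entries $0$ or $1$. A matrix $M$ *has the pattern* if $u_j^TMS_j=u_j^TM$ for every $j$. We assume that $B_0$, and $F'(x)$ for every $x\in D$, have the pattern.

When discussing one step we drop the index $k$ and write $+$ for $k+1$. Put $y=F(x_+)-F(x)$ and $s_j=S_jp$. Schubert's update is

$$u_j^TB_+=u_j^TB+\bigl(u_j^Ty-u_j^TBs_j\bigr)\frac{s_j^T}{s_j^Ts_j},\qquad j=1,\dots,n, \tag{2.1}$$

with the usual convention that row $j$ is unchanged if $s_j=0$. Since $s_j^TS_j=s_j^T$, every $B_k$ has the pattern. Let

$$E=B-A,\quad e=x-x^*,\quad \phi=\|E\|_F,\quad \epsilon=\|e\|,\quad \alpha=\|A^{-1}\|,\quad q=\epsilon_+/\epsilon .$$

If $\epsilon=0$ the iteration is stationary, and we set $q=0$. Q-superlinear convergence means that $q_k\to0$. Note that $B=A(I+A^{-1}E)$ is nonsingular whenever $\alpha\phi<1$.

We need one estimate for the new point and one for the new matrix. Let $P_j$ be the orthogonal projector onto the span of $s_j$, so that $P_j=0$ if $s_j=0$, and define $\psi\ge0$ by

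$$\psi^2=\sum_{j=1}^n\|u_j^TEP_j\|^2\le\phi^2 .$$

Since $P_jp=s_j$ and $E$ has the pattern, $u_j^TEp=u_j^TEP_jp$. Hence $\|Ep\|\le\psi\|p\|\le\psi(\epsilon+\epsilon_+)$. By (1.1), $Ae_+=-Ep-[F(x)-Ae]$, and therefore

$$(1-\alpha\psi)\,\epsilon_+\le\alpha\bigl(\psi\epsilon+\|F(x)-Ae\|\bigr). \tag{2.2}$$

Now suppose that $x_+\in D$. The mean value theorem, applied to the $j$th component of $F$, gives a point $z_j$ on the segment from $x$ to $x_+$ with $u_j^Ty=u_j^TF'(z_j)p=u_j^TF'(z_j)s_j$. Thus (2.1) becomes

$$u_j^TE_+=u_j^TE(I-P_j)+u_j^T[F'(z_j)-A]P_j ,$$

which is also true when $s_j=0$. The two terms on the right are orthogonal, and the first has squared length $\|u_j^TE\|^2-\|u_j^TEP_j\|^2$. Summing the squared lengths over $j$ gives

$$\phi_+^2\le\phi^2-\psi^2+\sum_{j=1}^n\|F'(z_j)-A\|^2 . \tag{2.3}$$

So the quantity $\psi$ that limits the progress of the point in (2.2) is removed from the error of the matrix in (2.3). For linear systems nothing more is needed.

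THEOREM 2.1. *Let $F(x)=Ax+b$ on $R^n$, with $A$ nonsingular. Suppose that $B_0$ has the pattern and $\alpha\phi_0<1$, and put $K=\alpha\phi_0/(1-\alpha\phi_0)$. Then for every $x_0$ the iteration* (1.1), (2.1) *is well defined, $q_k\to0$, and*

$$\epsilon_k\le(K/k^{1/2})^k\epsilon_0\qquad(k\ge1).$$

*Proof.* By (2.3), $\phi_{k+1}^2\le\phi_k^2-\psi_k^2$. Hence $\phi_k\le\phi_0$, every $B_k$ is nonsingular, and $\sum\psi_k^2\le\phi_0^2$. By (2.2), $q_k\le\alpha\psi_k/(1-\alpha\phi_0)$, so $\sum q_k^2\le K^2$. The inequality of arithmetic and geometric means gives $q_0^2\cdots q_{k-1}^2\le(K^2/k)^k$. ∎

This contains Theorem 2.1 of [9], which has the larger constant $\|A^{-1}\|_F$ in place of $\alpha$.

For nonlinear systems we add the Lipschitz condition of [9], which is imposed only at the solution:

(c) $\|F'(x)-A\|\le L\|x-x^*\|$ for all $x\in D$.

Define

$$V=4\alpha^2\bigl(\phi^2+4nL^2\epsilon^2\bigr).$$

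THEOREM 2.2. *Let $F$ satisfy* (a), (b), (c). *Suppose that $B_0$ has the pattern, that the closed ball of radius $\epsilon_0$ about $x^*$ lies in $D$, and that $V_0\le1/4$. Then the iteration* (1.1), (2.1) *is well defined, and*

$$V_{k+1}+q_k^2\le V_k\qquad(k\ge0). \tag{2.4}$$

*Consequently $x_k\to x^*$ Q-superlinearly, with $q_k\le1/2$ for all $k$ and $\epsilon_k\le(V_0/k)^{k/2}\epsilon_0$ for $k\ge1$.*

*Proof.* Suppose that at some step $V\le1/4$ and $\epsilon\le\epsilon_0$. Then $\alpha\phi\le1/4$, so $B$ is nonsingular, $x_+$ is defined, and $\alpha\psi\le1/4$. By (c) and the mean value inequality, $\|F(x)-Ae\|\le L\epsilon^2$. Thus (2.2) gives $q\le\frac43\alpha(\psi+L\epsilon)$, whence

$$q^2\le4\alpha^2(\psi^2+L^2\epsilon^2)\le V\le1/4 . \tag{2.5}$$

So $\epsilon_+\le\epsilon/2$. In particular $x_+\in D$ and $\|z_j-x^*\|\le\epsilon$ for every $j$. From (2.3) and (c),

$$\phi_+^2\le\phi^2-\psi^2+nL^2\epsilon^2 .$$

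Adding $4nL^2\epsilon_+^2\le nL^2\epsilon^2$, multiplying by $4\alpha^2$ and using (2.5), we obtain

$$V_+\le V-4\alpha^2(\psi^2+2nL^2\epsilon^2)\le V-q^2 .$$

Hence $V_+\le1/4$ and $\epsilon_+\le\epsilon_0$, and (2.4) holds for all $k$ by induction. It follows that $\sum q_k^2\le V_0$, so $q_k\to0$. The inequality of arithmetic and geometric means gives the bound on $\epsilon_k$. ∎

Since $D$ is open, the hypotheses hold whenever $x_0$ is near enough to $x^*$ and $B_0$, having the pattern, is near enough to $F'(x^*)$. Theorem 2.2 therefore contains both the local convergence theorem and the Q-superlinear convergence theorem of [9] (Theorems 2.3 and 2.4 there). Taking every $S_j=I$ gives the same result for Broyden's method.

We close with two remarks, neither of which is needed above.

First, closeness of the starting values can be replaced by knowledge that the iterates converge fast enough. Assume (a), (b), (c), and consider any well-defined sequence of iterates in $D$ for which $B_0$ has the pattern and $\sum\epsilon_k^2<\infty$. Since $\|z_j-x^*\|^2\le\epsilon^2+\epsilon_+^2$, summing (2.3) gives $\sum\psi_k^2\le\phi_0^2+2nL^2\sum\epsilon_k^2$. Thus $\psi_k\to0$, and then $q_k\to0$ by (2.2).

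Second, (c) can be weakened to $\|F'(x)-A\|\le\omega(\|x-x^*\|)$, where $\omega$ is nonnegative and nondecreasing and

$$W(t)=\sum_{i=0}^\infty\omega(2^{-i}t)^2$$

is finite for some $t>0$. This includes every Hölder condition. The same condition, with a sum of the same form, is used for a BFGS method in [1]. Take $V=4\alpha^2(\phi^2+2nW(\epsilon))$ and replace $L\epsilon$ by $\omega(\epsilon)$ in the proof of Theorem 2.2. Then (2.5) holds as before, and $\epsilon_+\le\epsilon/2$ gives $W(\epsilon_+)\le W(\epsilon)-\omega(\epsilon)^2$. Hence

$$V_+\le V-4\alpha^2\bigl(\psi^2+n\,\omega(\epsilon)^2\bigr)\le V-q^2 .$$

Theorem 2.2 therefore holds with this $V$. Its hypotheses are again met by all sufficiently close starting values, because $W(t)\to0$ as $t\to0$.

---

1. NGUYEN THAI AN, "Secant acceleration of DC iterations," arXiv:2612.00895, 2026.

2. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.

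3. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.

4. C. G. BROYDEN, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.

5. C. G. BROYDEN, J. E. DENNIS & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.

6. J. E. DENNIS & J. J. MORÉ, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Math. Comp.*, v. 28, 1974, pp. 549–560.

7. J. E. DENNIS & H. F. WALKER, "Convergence theorems for least-change secant update methods," *SIAM J. Numer. Anal.*, v. 18, 1981, pp. 949–987.

8. D. KOVALEV, R. M. GOWER, P. RICHTÁRIK & A. ROGOZIN, "Fast linear convergence of randomized BFGS," arXiv:2002.11337, 2020.

9. B. LAM, "On the convergence of a quasi-Newton method for sparse nonlinear systems," *Math. Comp.*, v. 32, 1978, pp. 447–451.

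10. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

11. J. M. MARTÍNEZ, "Local convergence theory of inexact Newton methods based on structured least change updates," *Math. Comp.*, v. 55, 1990, pp. 143–167.

12. E. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.

13. A. RODOMANOV & Y. NESTEROV, "Greedy quasi-Newton methods with explicit superlinear convergence," *SIAM J. Optim.*, v. 31, 2021, pp. 785–811.

14. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
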